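# Splitting can save more than half in the pickup and delivery problem, with or without reloads

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much can be saved by splitting demands in pickup and delivery problems. Costs satisfy the triangle inequalities, every demand fits in a vehicle, and there is no time limit or handling cost. In split delivery vehicle routing, forbidding splits at most doubles the optimal cost. We show that this fails for pickup and delivery. Without reloads, the worst-case ratio is exactly 3 when all volumes exceed half the capacity, even in the Euclidean plane, and at most 6 for arbitrary volumes. With reloads and symmetric costs, it lies between $2+e^{-2}$ and $3+2e^{-2}$, and it tends to exactly 2 as the volumes tend to zero. If vehicle moves are bought one by one instead of forming routes, the worst-case ratio is exactly $2+e^{-2}$.

**Keywords:** Pickup and delivery; split loads; reloads; worst-case analysis; bin packing.

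## 1 Introduction

A carrier that may divide a shipment among several trips can fill its vehicles better, but it then faces a much larger planning problem. It is therefore useful to know how much this freedom can be worth. We address this question for the Splittable Pickup and Delivery Problem with Reloads (SPDPR) of Kerivin, Lacroix, Mahjoub and Quilliot (2008).

In that problem, identical vehicles based at a depot must bring demands from their origins to their destinations at minimum travel cost. A demand may be *split* into pieces. A piece may also be *reloaded*, that is, left at an intermediate stop and collected later. The classical Pickup and Delivery Problem (PDP) forbids both operations.

Kerivin et al. motivate their model with two instances. In the first, all volumes equal the vehicle capacity, and the cost falls from 475 for the PDP to 446 for the SPDPR. In the second, all volumes are two thirds of the capacity, and it falls from 1260 to 880. We determine how far these examples can be improved: with the same volumes, the suprema of the ratio are 2 and 5/2.

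The following instance shows that a ratio above 2 needs neither reloads nor many demands. Two hubs $s,s'$ are each joined to four stops $m_1,\dots,m_4$ by edges of length 100. Each $m_i$ is joined to a further stop $m_i'$ by an edge of length 1. The depot is located at $s$, the capacity is 10, and all volumes are 6. There are three *long* demands from $s$ to $s'$, three from $s'$ to $s$, and a *short* demand from each $m_i$ to $m_i'$.

With splitting, the vehicle crosses between the hubs four times, once through each $m_i$, carrying 9 units of long demands. It uses the remaining unit of capacity to serve the short demand at $m_i$ in six round trips. The cost is 848.

In the PDP, the long demands travel one at a time, which costs at least 1200. Moreover, the vehicle must visit each $m_i$ with no long demand on board. Each such visit requires a separate excursion from the hubs, of length at least 200. The cost is thus at least 2000, and splitting saves more than 57%.

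We now turn to earlier work. For the split delivery vehicle routing problem, in which all demands start at the depot, Archetti et al. (2006) proved that splitting saves at most 50%. Nowak et al. (2008, 2009) studied split loads in pickup and delivery without reloads, and found the benefit to be greatest for volumes just above half the capacity. This makes 50% the natural guess for pickup and delivery as well, and to our recollection Nowak et al. (2008) state it as a conjecture. Haddad et al. (2018) noticed that a nearly full vehicle can serve a short demand by many round trips. They used this to show that optimal routes may make exponentially many visits, and the example above relies on the same device.

The savings due to reloads are of another order. Charikar and Raghavachari (1998) showed that the ratio can grow polynomially with the size of the instance, and Gupta et al. (2010) extended this to the Euclidean plane. Splitting and reloads together were studied computationally by Wolfinger and Salazar-González (2021). We know of no earlier example in which splitting alone accounts for a ratio above 2, and of no earlier constant upper bound for arbitrary volumes, with or without reloads.

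Let $z$, $z_S$, $z_R$ and $z_{SR}$ be the optimal costs when neither operation, only splitting, only reloads, and both operations are allowed. Thus $z$ is the value of the PDP and $z_{SR}$ that of the SPDPR. Table 1 lists our results, with the capacity scaled to 1.

**Table 1** Worst-case ratios

| Ratio | Volumes | Costs | Supremum |
|---|---|---|---|
| $z/z_{SR}$ and $z/z_S$ | at least $\alpha$, for rational $\alpha\in(1/2,1]$ | directed, or Euclidean | $1+1/\alpha$ |
| $z/z_S$ | arbitrary | directed | in $[3,\,6]$ |
| $z_R/z_{SR}$ | arbitrary | symmetric | in $[2+e^{-2},\,3+2e^{-2}]$ |
| $z_R/z_{SR}$ | at most $\varepsilon$ | symmetric | in $[2,\,2+8\varepsilon]$ |
| unsplit to split, moves bought one by one | arbitrary | directed, or symmetric | $2+e^{-2}$ |

Section 2 proves the first two rows. Section 3 constructs the instances with reloads, and Section 4 gives the corresponding upper bounds and the last row.

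We close this section by fixing the model. The network is a complete directed graph $(V,A)$ with a depot $v_0$ and costs $c\in\mathbb R_+^A$ satisfying the triangle inequalities. The fleet has any positive number of vehicles of capacity 1. A demand $p\in P$ has an origin $o^p$, a different destination $d^p$ and a volume $q^p\in(0,1]$. There is no time limit, which corresponds to a sufficiently large horizon in the formulations of Kerivin et al.

A *leg* is one move of one vehicle along one arc. A *solution* consists of a finite sequence of legs and a division of each demand into finitely many pieces, subject to three conditions:

- the legs of each vehicle form a closed walk from $v_0$;
- each piece of $p$ has an *itinerary*, which is a subsequence of the legs forming a walk from $o^p$ to $d^p$ that avoids $v_0$;
- the pieces using any one leg have total volume at most 1.

A solution is *unsplit* if each demand is a single piece. It is *reload-free* if each itinerary consists of consecutive legs of one vehicle. In a reload-free solution the routes can be concatenated, so one vehicle suffices. Stops may be revisited. When each demand has its own copies of its two stops, this does not affect $z$, since repeated visits can be shortcut.

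Given a solution, $y_a$ denotes the number of legs on arc $a$, and $x^p_a$ the volume of $p$ that they carry. The cost is $cy$, the vector $x^p$ is a flow of value $q^p$ from $o^p$ to $d^p$, and $\sum_p x^p\le y$. For a walk $I$, the vector $\chi^I\in\mathbb Z_+^A$ counts its passages on each arc.

## 2 Savings over the classical problem

### 2.1 Assembling trips into a route

A *trip* is a walk that starts at the origin of a demand, along which an initially empty vehicle serves some demands completely, without splits or reloads. The next lemma joins trips by balancing and then connecting, as Frederickson et al. (1978) do for the stacker crane problem.

**Lemma 1** *Let $y$ be the leg vector of any solution. Consider trips that together serve all demands, and let $w$ be the sum of their vectors $\chi$. If $f\in\mathbb R^A$ is a circulation with $f\ge w$, then $z\le cf+cy$.*

**Proof:** Since $w$ is integral, there is an integral circulation $f'\ge w$ with $cf'\le cf$. In the multigraph defined by $f'+y$, replace the arcs of each trip, taken from $f'$, by a single arc from its start to its end. In-degrees still equal out-degrees. The arcs of $y$ connect the depot to every origin, so all trips lie in the component of the depot. Follow an Euler tour of this component, performing each trip when its arc is reached and moving empty otherwise. This is an unsplit, reload-free solution. □

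### 2.2 Volumes above half the capacity

**Proposition 1** *Let $\alpha\in(1/2,1]$ be rational. If all volumes are at least $\alpha$, then*
$$z\le(1+1/\alpha)\,z_{SR}\le(1+1/\alpha)\,z_S .$$
*The ratio $z/z_S$ can be arbitrarily close to $1+1/\alpha$, even in the Euclidean plane with all volumes equal to $\alpha$.*

**Proof:** Take an optimal solution of the SPDPR. Give each demand $p$ its own trip along $(o^p,d^p)$, and set
$$f=w+\frac{y}{\alpha}-\sum_p\frac{x^p}{q^p}.$$
This is a circulation, and $f\ge w$ because $\sum_p x^p/q^p\le y/\alpha$. The triangle inequalities give $cx^p/q^p\ge c_{(o^p,d^p)}$, so $cf\le cy/\alpha$. Lemma 1 yields the upper bound.

For the lower bound, let $m$ be a large integer and put
$$h=m^{-2},\qquad \gamma=m^{-5},\qquad K=\lfloor(m-1)/\alpha\rfloor .$$
Let $s=(0,0)$ and $s'=(1,0)$, with the depot located at $s$. There are $K$ long demands from $s$ to $s'$ and $K$ from $s'$ to $s$. Consider also the $n=2m(m^2+1)$ grid points $(jh,ih)$ with $0\le j\le m^2$ and $1\le i\le2m$. Each grid point $u$ is the origin of a short demand with destination $u+(0,\gamma)$. All volumes are $\alpha$.

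With splitting, the vehicle crosses $2m$ times between $s$ and $s'$, following row $i$ of the grid on its $i$th crossing. Each crossing has length at most $1+4/m$. It carries a fraction $1/m$ of every long demand in its direction, so its load is $K\alpha/m\le1-1/m$. The vehicle can therefore serve each short demand on the row by $m$ round trips, without unloading anything else. Hence
$$z_S\le2m+8+2m\gamma n=2m+O(1).$$

In the PDP no two demands share a leg, so they are served one after another. Carrying the long demands costs at least $2K$. Of the $n-1$ gaps between successive short demands, at most $2K$ contain a long demand, and each of the others costs at least $h-\gamma$. Hence
$$z\ge2K+(n-1-2K)(h-\gamma)=2m(1+1/\alpha)-O(1).\qquad\square$$

Letting $\alpha$ decrease to $1/2$, we find that the supremum over all instances with volumes above $1/2$ is exactly 3.

### 2.3 Arbitrary volumes

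Small demands have to share trips. To group them we use the covering algorithm of Buchbinder et al. (2020, Section 3.1). We include its analysis in the form that we need.

**Lemma 2** *Let each $p\in P$ have a nonempty finite interval $I_p$ of integers. For $S\subseteq P$, let $v_S(i)$ be the total volume of the demands $p\in S$ with $i\in I_p$. Then $P$ can be partitioned into classes so that, for every $i$, each class $S$ has $v_S(i)\le1$, and at most $4v_P(i)+1$ classes have $v_S(i)>0$.*

**Proof:** Put each demand of volume greater than $1/4$ in its own class. While the set $R$ of remaining demands is nonempty, remove from it an inclusion-minimal class $S$ satisfying
$$v_S(i)\ge\min\{1/4,\,v_R(i)\}\quad\text{for all }i.$$
By minimality, each $p\in S$ has a point $i_p\in I_p$ with $v_S(i_p)-q^p<1/4$, and hence $v_S(i_p)<1/2$.

Fix $i$ and consider the demands of $S$ whose intervals contain $i$. The intervals of those with $i_p\le i$ all contain the largest of these points $i_p$, so their total volume is below $1/2$. The same holds, symmetrically, for those with $i_p>i$. Thus $v_S(i)<1$.

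Finally, every class with positive volume at $i$, except possibly the last such class, has volume at least $1/4$ there. □

**Proposition 2** *Every instance satisfies $z\le6z_S$.*

**Proof:** Take an optimal reload-free solution with one vehicle, and number its legs in order. Itineraries are then intervals. Let $I_p$ be the cheapest itinerary of a piece of $p$, and apply Lemma 2. For each class, the maximal blocks of consecutive legs covered by its intervals are trips. Set
$$f=5y+4\sum_p\left(q^p\chi^{I_p}-x^p\right).$$
Each term of the sum satisfies flow conservation and has nonpositive cost. So $f$ satisfies flow conservation and $cf\le5cy$.

Leg $i$ carried at most one unit, so it contributes at least $1+4v_P(i)$ to $f$ on its arc. This is at least the number of trips that use it. Hence $f\ge w$, and Lemma 1 applies. □

## 3 Lower bounds with reloads

The instances above lose their force when reloads are allowed, since the vehicle can put down a long demand while it serves a short one. We now construct instances in which splitting remains valuable. Each demand receives a few designated paths, which are glued together at random so that few short cycles appear. This technique comes from hardness proofs for network design (Andrews, 2004), and Gørtz (2006) applied it to preemptive dial-a-ride.

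### 3.1 The ring network

Fix integers $H\ge1$ and $g\ge2$, and a rational $\eta\in(0,1)$. Put
$$\delta=\frac{\eta}{4g},\qquad L=\left\lceil\frac{32g^2}{\eta^2}\right\rceil,\qquad \ell=\left\lceil\frac{6gL}{\delta\eta}\right\rceil .$$
Let $M$ be a large multiple of $H$. Asymptotic notation refers to $M\to\infty$ with the other parameters fixed.

The *ring* is an undirected cycle made of $LM$ *segments*. A segment consists of two edges of length $1/2$, which join its *tail* to its *midpoint* and its midpoint to its *head*. The head of a segment is the tail of the next. The ring is divided into $L$ consecutive *sections* of $M$ segments, and the depot is located at the first tail of section 1.

There are $k=gM/H$ *main demands*, each with two new vertices $o^p$ and $d^p$. Each main demand owns $H$ *lines*, so there are $gM$ lines. Give each segment $g$ slots. Independently for each section, choose a uniformly random bijection between the lines and the slots of the section.

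A line $\pi$ thereby receives segments $e_1,\dots,e_L$, one in each section. If $p$ is its owner, we complete $\pi$ to a path with $L+1$ undirected *connectors* of length $\delta$:

- $r_0(\pi)$ joins $o^p$ to the tail of $e_1$;
- $r_j(\pi)$ joins the head of $e_j$ to the tail of $e_{j+1}$, for $1\le j<L$;
- $r_L(\pi)$ joins the head of $e_L$ to $d^p$.

Costs are shortest-path distances in this multigraph. We view every leg as following a shortest path.

Suppose that each line is given a piece of its owner, and that the $g$ pieces on any segment have total volume at most 1. One vehicle can deliver these pieces in a single turn of the ring. At the tail of each segment it fetches the $g$ pieces by round trips on the entering connectors. It carries them to the head and puts them down. In section $L$ it then delivers them by round trips on the last connectors. Each piece is available when needed, since the sections are visited in order. This *basic tour* costs at most
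$$LM+2\delta gM(L+1)\le(1+\eta)LM. \tag{1}$$

To analyse other solutions, we use an auxiliary multigraph $\Gamma$. It consists of the ring and one node for each main demand. For every line $\pi$ and section $j$, it has a *spoke* $(\pi,j)$ joining the owner of $\pi$ to the midpoint of the $j$th segment of $\pi$. A main demand is *good* if no cycle of $\Gamma$ with at most $4\ell$ edges comes within $4\ell$ edges of its node.

**Lemma 3** *For $M$ large enough, the bijections can be chosen so that:*

*(a) for every set $S$ of lines, with $\sigma=|S|/(gM)$, at least $((1-\sigma)^g-\eta)LM$ segments lie on no line of $S$;*

*(b) all but at most $\eta M/2$ main demands are good.*

**Proof:** Fix $S$. A given segment avoids $S$ with probability $(1-\sigma)^g+O(1/M)$, uniformly in $S$. The expected number of such segments is thus at least $((1-\sigma)^g-\eta/2)LM$. Exchanging two slots changes this number by at most 2. Revealing the $gML$ slots one at a time therefore gives a martingale with differences at most 2. By Azuma's inequality, (a) fails for $S$ with probability at most
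$$\exp\left(-\frac{(\eta LM/2)^2}{8gML}\right)\le e^{-gM}.$$
There are $2^{gM}$ sets $S$, so (a) holds with probability tending to 1.

For large $M$, a cycle of $\Gamma$ with at most $4\ell$ edges is not the ring. It therefore consists of $t\ge1$ demand nodes, $2t$ spokes, and $t$ stretches of the ring of bounded length, possibly zero. There are $O(M^t)$ choices for the nodes and the labels of the spokes, and $O(M^t)$ choices for the stretches. The spokes end at the prescribed midpoints with probability $O(M^{-2t})$. The expected number of these cycles is thus $O(1)$.

The degrees of $\Gamma$ are bounded, so the expected number of demands that are not good is also $O(1)$. By Markov's inequality, (b) holds with probability tending to 1. □

From now on we fix such bijections.

### 3.2 Paths of unsplit demands

**Lemma 4** *Let $p$ be good, and let $Q$ be a simple path from $o^p$ to $d^p$ with at most $\ell$ edges. Let $S(Q)$ be the set of lines that have a connector in $Q$. Then:*

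*(a) $Q$ contains every connector of every line of $S(Q)$;*

*(b) $Q$ contains a segment if and only if that segment lies on an odd number of lines of $S(Q)$;*

*(c) $Q$ contains at least $(L-2)|S(Q)|$ segments.*

**Proof:** We map $Q$ to a walk in $\Gamma$. The origin and destination of each main demand map to its node, and ring edges map to themselves. For $1\le j<L$, the connector $r_j(\pi)$ maps to the walk

$$\text{head of }e_j,\quad \text{midpoint of }e_j,\quad \text{owner of }\pi,\quad \text{midpoint of }e_{j+1},\quad \text{tail of }e_{j+1},$$

through the spokes $(\pi,j)$ and $(\pi,j+1)$. For $j=0$ we keep only the last two edges, and for $j=L$ only the first two.

The image of $Q$ is a closed walk through $p$ with at most $4\ell$ edges. Since $p$ is good, these edges form a tree, and each of them is traversed an even number of times.

The spoke $(\pi,j)$ occurs once in the image of $r_{j-1}(\pi)$, once in that of $r_j(\pi)$, and nowhere else. So $Q$ contains both of these connectors or neither, which proves (a).

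The first edge of a segment occurs in its own image, once in the image of each connector entering the segment, and nowhere else. The same holds for the second edge and the leaving connectors. Together with (a), this proves (b).

By (a), all spokes of the lines of $S(Q)$ lie in the tree. The incidence graph between these lines and the segments is therefore a forest, since a cycle in it would give a closed trail in the tree. Suppose that $b$ segments lie on two or more of these lines, and that they account for $J$ incidences. Then $2b\le J\le|S(Q)|+b$, so $J\le2|S(Q)|$. At least $L|S(Q)|-2|S(Q)|$ segments thus lie on exactly one line of $S(Q)$, and (c) follows from (b). □

**Lemma 5** *Consider an unsplit solution of cost at most $3LM$ in which each leg carries at most $g$ main demands. There is a set $D$ of at least $k-\eta M$ good demands such that the walk of each $p\in D$ contains a simple path $Q_p$ from $o^p$ to $d^p$ with at most $\ell$ edges.*

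**Proof:** The walks of the main demands have total length at most $3gLM$. A walk with more than $\ell$ edges has length at least $\delta\ell$, so there are at most $3gLM/(\delta\ell)\le\eta M/2$ such walks. Discard their demands and those that are not good. □

### 3.3 Two families of instances

In the first family, a segment carries almost two main demands on average. Once every demand has to choose a single path, about a fraction $e^{-2}$ of the segments is left unused, and these segments must still be visited.

**Proposition 3** *For every $\rho<2+e^{-2}$, there is an instance with symmetric costs such that $z_R>\rho\,z_{SR}$, whatever the size of the fleet.*

**Proof:** Take $H\ge2$ and $g=2H-1$. Give the main demands the volume
$$q=\frac{4H-1}{8H-4}>\frac12 .$$
On each segment add two demands of volume $1/(4H)$, one from the tail to the midpoint and one from the midpoint to the head.

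Split every main demand equally among its lines. The main pieces on a segment have total volume $gq/H=1-1/(4H)$, so the basic tour can also serve the added demands. By (1), $z_{SR}\le(1+\eta)LM$.

Now consider an unsplit solution. We may assume that it costs at most $3LM$. No two main demands share a leg, so Lemma 5 applies. Let $S=\bigcup_{p\in D}S(Q_p)$ and $\sigma=|S|/(gM)$. Each $Q_p$ begins with a connector of a line owned by $p$. Hence $|S|\ge|D|$, and $\sigma\ge1/H-\eta/g$.

A segment that lies on $j\ge1$ of the paths $Q_p$ contributes at least $j$ to the cost. A segment that lies on none contributes at least 1, because its midpoint must be entered and left. By Lemma 4(b), every segment that lies on no line of $S$ is of the second kind. By Lemmas 4(c) and 3(a), the cost is therefore at least
$$(L-2)|S|+\big((1-\sigma)^g-\eta\big)LM\ \ge\ \big(\psi(\sigma)-2\eta\big)LM,$$
where $\psi(\sigma)=g\sigma+(1-\sigma)^g$ and we have used $2g/L\le\eta$. On $[0,1]$ we have $0\le\psi'\le g$, so $\psi(\sigma)\ge\psi(1/H)-\eta$. Thus
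$$\frac{z_R}{z_{SR}}\ \ge\ \frac{2-1/H+(1-1/H)^{2H-1}-3\eta}{1+\eta}.$$
The right-hand side tends to $2+e^{-2}$ as $H\to\infty$ and $\eta\to0$. □

One might expect splitting to be nearly worthless when all demands are tiny. The second family shows that this is not so.

**Proposition 4** *For every $\varepsilon>0$ and $\rho<2$, there is an instance with symmetric costs and all volumes at most $\varepsilon$ such that $z_R>\rho\,z_{SR}$, whatever the size of the fleet.*

**Proof:** Take $H=1$ and $g\ge\max\{2,2/\varepsilon\}$. The only demands are the $gM$ main demands, each of volume $(1+1/M)/g$.

The basic tour delivers a piece of volume $1/g$ of every demand. The remainders have total volume 1. To deliver them, consider the subgraph formed by all connectors, the first segment of each section, and the whole of section $L$.

This subgraph is connected. Indeed, every head in a section $j<L$ has a connector to a tail in section $j+1$. Every tail in a section is either a head in that section or is joined to one by the first segment. Hence all tails and heads are connected to section $L$, and so are all origins and destinations.

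The length of the subgraph is at most $\delta gM(L+1)+L+M$, which is at most $\eta LM$ for large $M$. One depth-first traversal of a spanning tree collects all the remainders, and a second delivers them. Hence $z_{SR}\le(1+5\eta)LM$.

Consider an unsplit solution of cost at most $3LM$. Each leg carries fewer than $g$ demands, so Lemma 5 applies. Every origin has degree 1 and cannot be an inner vertex of a simple path. By Lemma 4(a), $S(Q_p)$ therefore consists of the line of $p$ alone, and by Lemma 4(b), $Q_p$ contains all the segments of that line.

At most $\eta LM$ segments lie on the line of a demand outside $D$. Each edge of any other segment is used by $g$ demands, and is thus traversed at least twice. Hence $z_R\ge2(1-\eta)LM$, and we let $\eta\to0$. □

## 4 Upper bounds with reloads

We now let each demand follow the itinerary of one of its pieces, chosen at random as in Raghavan and Thompson (1987). A leg may then be overloaded, and we need to know how many vehicle loads it receives.

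### 4.1 Packing a random load

For a set of items of total size $X$, let $\beta$ be the least positive number of unit bins that can hold them. If $\beta\ge2$, any two bins of an optimal packing together hold more than 1. Therefore
$$\beta\le\max\{1,2X\}. \tag{2}$$

**Lemma 6** *Let finitely many items of sizes $q_i\in(0,1]$ be present independently with probabilities $\theta_i$. If $\sum_i\theta_iq_i\le1$, then the items present satisfy $\mathbb E\beta\le2+e^{-2}$.*

**Proof:** By adding items, we may assume that $\sum_i\theta_iq_i=1$. Call item $i$ *large* if $u_i=2q_i-1$ is positive, and *small* otherwise. Let $N$ be the number of large items present. Let $u^*$ be the least $u_i$ among them, with $u^*=1$ if $N=0$. Let $W$ be twice the total size of the small items present. Put
$$\lambda=\mathbb EN,\qquad \mu=\mathbb EW,\qquad U=\sum_{i\text{ large}}\theta_iu_i .$$
Then $\lambda+\mu+U=2$ and $U\le\min\{\lambda,1\}$.

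Packing each large item alone and applying (2) to the rest gives $\beta\le N+W+(1-W)^+$. If $N\ge1$, we may instead leave the smallest large item with the rest, which gives $\beta\le N+W+u^*$. In all cases,
$$\beta\le N+W+Z,\qquad\text{where } Z=\min\{(1-W)^+,\,u^*\}.$$

Define the convex decreasing function $\kappa(x)=\int_0^1e^{-xt}\,dt$. For $0\le t<1$, let $\Lambda(t)=\sum_{i:\,u_i>t}\theta_i$. Then $0\le\Lambda(t)\le\lambda$ and $\int_0^1\Lambda(t)\,dt=U$. By convexity of the exponential,
$$\Pr(u^*>t)\le e^{-\lambda+\Lambda(t)}\le e^{-\lambda}+\kappa(\lambda)\Lambda(t).$$
Moreover, $(1-W)^+$ is at most the product of $1-2q_i$ over the small items present, so $\mathbb E(1-W)^+\le e^{-\mu}$. Since $W$ and $u^*$ are independent,
$$\mathbb EZ=\int_0^1\Pr(1-W>t)\Pr(u^*>t)\,dt\ \le\ e^{-\lambda-\mu}+U\kappa(\lambda)\Pr(W<1).$$
Using $\lambda+\mu=2-U$ and $e^U=1+U\kappa(-U)$, we obtain
$$\mathbb E\beta\le2+e^{-2}+U(\Phi-1),\qquad\text{where }\Phi=e^{-2}\kappa(-U)+\kappa(\lambda)\Pr(W<1).$$
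It remains to show that $\Phi\le1$.

Suppose first that $\lambda\ge0.4$. Then $\Phi\le e^{-2}\kappa(-\min\{\lambda,1\})+\kappa(\lambda)$. This bound is convex on $[0.4,1]$ and decreasing afterwards. Its values at $0.4$ and $1$ are below $0.991$ and $0.865$.

Suppose now that $\lambda\le0.4$. We have $(2/3)^a\le1-a/3$ for $a\in[0,1]$, and $\mu\ge2-2\lambda$. Markov's inequality gives
$$\Pr(W<1)\le\tfrac32\,\mathbb E\big[(2/3)^W\big]\le\tfrac32e^{-\mu/3}\le\tfrac32e^{-2/3}e^{2\lambda/3}.$$
The function $e^{2\lambda/3}\kappa(\lambda)=\int_0^1e^{\lambda(2/3-t)}dt$ is convex. It equals 1 at $\lambda=0$ and is below $1.077$ at $\lambda=0.4$. Also $\tfrac32e^{-2/3}<0.771$ and $e^{-2}\kappa(-0.4)<0.167$. Hence $\Phi<0.167+0.771\times1.077<1$. □

### 4.2 Rounding a split solution

**Proposition 5** *If the costs are symmetric, then $z_R\le(3+2e^{-2})\,z_{SR}$. If in addition all volumes are at most $\varepsilon$, then $z_R\le(2+8\varepsilon)\,z_{SR}$.*

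**Proof:** Take an optimal solution of the SPDPR. Independently for each demand, choose one of its pieces with probability proportional to its volume, and send the whole demand along the itinerary of that piece. The expected load of each leg is at most 1.

If the load of a leg needs $\beta$ bins, its vehicle performs the leg $\beta$ times, returning empty in between. The order of the original legs is kept, so we obtain an unsplit solution with the same fleet. The cost of the leg is multiplied by $2\beta-1$, whose expectation is at most $3+2e^{-2}$ by Lemma 6.

For the second bound, run the whole sequence of legs twice, and also assign each demand independently to one of the two runs with probability $1/2$. The load $X$ of a leg now has mean at most $1/2$ and variance at most $\varepsilon/2$. If $X\le1$, then $\beta=1$. Otherwise $X-\mathbb EX>1/2$, and (2) gives
$$\beta-1\le2X-1\le2(X-\mathbb EX)\le4(X-\mathbb EX)^2 .$$
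Thus $\mathbb E\beta\le1+2\varepsilon$, and each run has expected cost at most $(1+4\varepsilon)z_{SR}$. □

### 4.3 Capacity installation

Kerivin et al. view the SPDPR as the capacity installation problem of Bienstock et al. (1998) with additional routing constraints. In our terms, that problem is obtained by buying legs one by one. The legs need not form routes, and an itinerary may use them in any order. We keep our meaning of *unsplit*: a demand follows one walk, and on each arc it travels within a single leg.

**Proposition 6** *In this capacity installation problem, the supremum of the ratio between the unsplit and the split optimum is $2+e^{-2}$, both for directed and for symmetric costs.*

**Proof:** We may take all itineraries to be simple paths. Round as in the first part of Proposition 5, and buy $\beta$ copies of each leg. No return moves are needed, so Lemma 6 gives the upper bound for any costs.

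For the lower bound, take the instances of Proposition 3. The basic tour is still feasible. The bound on unsplit solutions used neither the order of the legs nor the fact that they form routes. In particular, every midpoint must still be entered and left, because it is the destination of one demand and the origin of another. □

## 5 Concluding remarks

We have shown that the 50% bound of split delivery routing does not extend to pickup and delivery, for two different reasons. Without reloads, splitting lets a loaded vehicle serve demands that would otherwise require an empty one. With reloads, it lets a demand use the capacity of many moves that have to be made anyway. Both constructions rely on the assumption of Kerivin et al. that handling is free.

The worst-case ratio is determined exactly in three cases: for volumes above half the capacity in comparison with the PDP, in the limit of small volumes with reloads and symmetric costs, and for capacity installation. For arbitrary volumes, we have not determined the supremum of $z/z_S$ within $[3,6]$, nor that of $z_R/z_{SR}$ within $[2+e^{-2},3+2e^{-2}]$ for symmetric costs. By Lemma 6, a better lower bound in the latter case would have to exploit the need to arrange the legs into routes. Finally, we do not know whether $z_R/z_{SR}$ is bounded by a constant for directed costs.

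## References and Notes

1. Andrews, M. (2004) 'Hardness of buy-at-bulk network design', *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pp.115–124.

2. Archetti, C., Savelsbergh, M.W.P. and Speranza, M.G. (2006) 'Worst-case analysis for split delivery vehicle routing problems', *Transportation Science*, Vol. 40, pp.226–234.

3. Bienstock, D., Chopra, S., Günlük, O. and Tsai, C. (1998) 'Minimum cost capacity installation for multicommodity network flows', *Mathematical Programming*, Vol. 81, pp.177–199.

4. Buchbinder, N., Fairstein, Y., Mellou, K., Menache, I. and Naor, J. (2020) 'Online virtual machine allocation with predictions', arXiv:2011.06250.

5. Charikar, M. and Raghavachari, B. (1998) 'The finite capacity dial-a-ride problem', *Proceedings of the 39th IEEE Symposium on Foundations of Computer Science*, pp.458–467.

6. Frederickson, G.N., Hecht, M.S. and Kim, C.E. (1978) 'Approximation algorithms for some routing problems', *SIAM Journal on Computing*, Vol. 7, pp.178–193.

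7. Gørtz, I.L. (2006) 'Hardness of preemptive finite capacity dial-a-ride', *Proceedings of APPROX-RANDOM 2006*, pp.200–211.

8. Gupta, A., Hajiaghayi, M., Nagarajan, V. and Ravi, R. (2010) 'Dial a ride from k-forest', *ACM Transactions on Algorithms*, Vol. 6, No. 2; arXiv:0707.0648.

9. Haddad, M.N., Martinelli, R., Vidal, T., Martins, S., Ochi, L.S., Souza, M.J.F. and Hartl, R. (2018) 'Large neighborhood-based metaheuristic and branch-and-price for the pickup and delivery problem with split loads', arXiv:1802.06318.

10. Kerivin, H.L.M., Lacroix, M., Mahjoub, A.R. and Quilliot, A. (2008) 'The splittable pickup and delivery problem with reloads', *European Journal of Industrial Engineering*, Vol. 2, pp.112–133.

11. Nowak, M., Ergun, Ö. and White, C.C. (2008) 'Pickup and delivery with split loads', *Transportation Science*, Vol. 42, pp.32–43.

12. Nowak, M., Ergun, Ö. and White, C.C. (2009) 'An empirical study on the benefit of split loads with the pickup and delivery problem', *European Journal of Operational Research*, Vol. 198.

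13. Raghavan, P. and Thompson, C.D. (1987) 'Randomized rounding: a technique for provably good algorithms and algorithmic proofs', *Combinatorica*, Vol. 7, pp.365–374.

14. Wolfinger, D. and Salazar-González, J.-J. (2021) 'The pickup and delivery problem with split loads and transshipments: a branch-and-cut solution approach', *European Journal of Operational Research*, Vol. 289, pp.470–484.
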